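\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newcommand{\vb}{\mathbf b}
\newcommand{\vd}{\mathbf d}
\newcommand{\ve}{\mathbf e}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\vbeta}{\boldsymbol\beta}
\newcommand{\vmu}{\boldsymbol\mu}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\begin{center}
{\Large\bf The price of unobserved errors in high-dimensional\\[3pt] linear models with time-varying coefficients}

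\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation, in operator norm, of the covariance matrix of stationary Gaussian errors in a linear model with $n$ observations and $p$ twice differentiable coefficients, at most $s$ of which are nonzero at each time. The autocovariances have tail sums $O(h^{-\alpha})$, and the deterministic design satisfies two-sided restricted eigenvalue conditions on all windows of $\ell$ consecutive rows. We assume $n\le p\le e^{\sqrt n}$ and $s\log p\lesssim\ell\le n^{4/5}(\log p)^{1/5}$. For the worst such design, the minimax risk is the rate for observed errors plus a price that depends on the window length. With $\eta=(\log p/n)^{4/5}$, the price is $(s\eta)^{\alpha/(\alpha+1)}$ for long windows, $(\sqrt s\,\eta)^{\alpha/(\alpha+1)}$ for short windows, and $(s\ell\eta^2/\log p)^{\alpha/(2\alpha+1)}$ in between. The upper bound is attained by convex programs that refit the regression at each frequency. The lower bound requires $s\ge2$ and $p$ polynomially larger than $s^2n^{2/5}$. It matches up to constants for long and short windows, and up to a factor $\sqrt{\log p}$ in between. In particular, for bounded $s\ge2$ and polynomial $p$, the rate for observed errors is attainable on all such designs if and only if $\alpha\ge1/3$.
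\end{abstract}

\section{Introduction}

Suppose that the responses follow the time-varying coefficient model (TVCM)
\begin{equation}\label{eqn:tvcm}
y_i=\vx_i^\top\vbeta(t_i)+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,
\end{equation}
where the $n\times p$ matrix $X$ with rows $\vx_i^\top$ is deterministic, $\vbeta(\cdot)$ is smooth with at most $s$ nonzero coordinates at each time, and $\ve=(e_1,\dots,e_n)^\top$ is stationary with covariance matrix $\Sigma_e$. Chen and He \cite{chenhe} proposed pointwise tests for this model. Their p-values are computed from $\Sigma_e$, which they take as known. In this paper, we ask how accurately $\Sigma_e$ can be learned from the responses.

The question is raised in the supplement of \cite{chenhe}, which suggests banding the sample autocovariance matrix of local Lasso residuals. Suppose that the autocovariances beyond lag $h$ sum to $O(h^{-\alpha})$, and that the design satisfies eigenvalue conditions on kernel windows of $\ell\asymp nb_n$ observations. The operator norm bound obtained there is
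\begin{equation}\label{eqn:old}
\Big(\frac{\log\ell}{\ell}\Big)^{\frac{\alpha}{2\alpha+2}}
+\Big(\frac{\ell}{\log\ell}\Big)^{\frac1{2\alpha+2}}\Big(\sqrt{\frac{s\log p}{\ell}}+sb_n\Big),
\end{equation}
and its second term is interpreted as the cost of not observing the errors. No lower bound is given.

When the errors are observed, banded and tapered estimators are well understood \cite{mcmurry,xiaowu}, and the minimax rate for Toeplitz matrices of smoothness $\alpha$ is $(\log n/n)^{\alpha/(2\alpha+1)}$ \cite{cairenzhou}. Difference-based methods handle a single smooth trend \cite{hall,khis}. In high dimensions, upper bounds for long-run variance estimators built on Lasso residuals are given in \cite{babii,adamek} for constant coefficients, and a local estimator is used in \cite{bodelet} for time-varying ones. These three papers concern random regressors and the variance of a score. We are not aware of an improvement of \eqref{eqn:old}, or of a lower bound for $\Sigma_e$ that reflects the unknown coefficients in \eqref{eqn:tvcm}.

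For Gaussian errors, and under the growth conditions in Section \ref{sec:asymptotics}, we find the price for the worst design that satisfies two-sided restricted eigenvalue conditions on windows of length $\ell$. It is at most the square of \eqref{eqn:old}, and it passes through three regimes as $\ell$ varies. Our bounds agree up to constants in the two outer regimes. In the middle regime they leave a gap of $\sqrt{\log p}$.

The dependence on $\ell$ is the main finding. Conditions on short windows limit how much energy the predictors can place in one frequency band. As a result, the effective sparsity for estimating $\Sigma_e$ falls from $s$ to $\sqrt s$. Lasso residuals do not deliver this gain by themselves, since many predictors can add up coherently within a band. We obtain it by fitting the regression again at every frequency. The same coherence is behind the lower bound: in our hard designs, the predictors form clusters that share a weak, slowly varying component.

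Several ingredients are borrowed. The trapezoidal lag window, written as a difference of two Bartlett windows, is from \cite{politis}. A sparse signal that imitates additional white noise appears in lower bounds for regression with unknown variance \cite{itv,verzelen}. Bounded priors that match Gaussian moments are used in \cite{wang} to measure the effect of a mean function on variance estimation. Our averaging over random designs is a form of soft covering \cite{wyner}.

Section \ref{sec:method} describes the estimator and Section \ref{sec:asymptotics} states the upper and lower bounds. Section \ref{sec:discussion} lists what remains open. The theorems are proved in Section \ref{sec:proof}, using lemmas from the Supplementary Material.

\section{Method}\label{sec:method}

\subsection{Notations and Preliminary}

We write $|\vb|_1,|\vb|_2,|\vb|_\infty$ for the usual norms, $|\vb|_0$ for the number of nonzero entries, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. For an interval $W\subset\{1,\dots,n\}$, put
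\[
\|\vb\|_W^2=\frac1{|W|}\sum_{i\in W}(\vx_i^\top\vb)^2,\qquad
|\vb|_*=|\vb|_2+\frac{|\vb|_1}{\sqrt s},\qquad
|\vz|_{(s)}=\max_{|S|\le s}|\vz_S|_2 .
\]
Sort the entries of $\vb$ by decreasing modulus and cut them into groups $S_0,S_1,\dots$ of size $s$. This standard device gives
\begin{equation}\label{eqn:shell}
\sum_{m\ge1}|\vb_{S_m}|_2\le s^{-1/2}|\vb|_1,\qquad\text{and hence}\qquad |\vb^\top\vz|\le|\vb|_*|\vz|_{(s)} .
\end{equation}
The basic scales are
\[
q=\log p,\qquad b_*=(q/n)^{1/5},\qquad \eta=b_*^4,\qquad L_*=nb_*=q/\eta .
\]
Here $b_*$ is the bandwidth at which the bias $b_*^2$ of a local linear fit equals the noise level $\sqrt{q/L_*}$ of the Lasso. For an integer $h\ge1$ and a frequency $\omega$, the Bartlett matrix $B_{h,\omega}$ has entries
\[
(1-|i-j|/h)_+\cos(\omega(i-j)).
\]
It is nonnegative definite, has unit diagonal, and satisfies $\|B_{h,\omega}\|\le h$. Its size will be clear from the context. The letters $c,C$ denote positive constants that depend only on the fixed quantities $\alpha,A,C_0,C_1,C_2,\delta$ of Section \ref{sec:asymptotics}. Throughout, $n$ exceeds a constant of the same kind.

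\subsection{Estimation algorithm}\label{subsec:alg}

Let $L$ be the power of two with $L_*\le\vartheta L<2L_*$, where $\vartheta$ is a small negative power of two depending only on $A$. We use the first $N=L\lfloor n/L\rfloor\ge n/2$ observations, divided into blocks $I=\{i_0+1,\dots,i_0+L\}$.

First, we fit a local linear Lasso on each block. With $u_i=(i-i_0)/L$ and $\lambda=C_\lambda\sqrt{q/L}$, it solves
\begin{equation}\label{eqn:pilot}
\min_{\vb_0,\vb_1\in\mathbb R^p}\ \frac1L\sum_{i\in I}\big[y_i-\vx_i^\top\{(1-u_i)\vb_0+u_i\vb_1\}\big]^2+\lambda(|\vb_0|_1+|\vb_1|_1).
\end{equation}
Let $\hat\ve\in\mathbb R^N$ collect the residuals.

Next, we describe the signal that may remain in $\hat\ve$. Let $\mathcal H$ be the following family of weight functions $\Lambda$, each with a width $|\Lambda|$. Every block contributes the two ramps $1-u_i$ and $u_i$, which have width $L$ and vanish off the block. Every dyadic subinterval $J=(j_0,j_0+|J|]$ of a block, with $2\le|J|\le L$, contributes the hat $\Lambda_J(i)=(1-|2(i-j_0)/|J|-1|)_+$, which has width $|J|$. Define the symmetric convex set
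\begin{equation}\label{eqn:K}
\mathcal K=\Big\{\vmu\in\mathbb R^N:\ \mu_i=\sum_{\Lambda\in\mathcal H}\Lambda(i)\vx_i^\top\vd_\Lambda,\quad |\vd_\Lambda|_*\le C_{\mathcal K}\sqrt s\,(|\Lambda|/n)^2\Big\}.
\end{equation}
We remove this signal separately at each frequency, by computing
\begin{equation}\label{eqn:refit}
\hat Q_h(\omega)=\frac1N\min_{\vmu\in\mathcal K}\,(\hat\ve-\vmu)^\top B_{h,\omega}(\hat\ve-\vmu).
\end{equation}

Finally, let $\Omega_h$ be the grid of $16h$ multiples of $\pi/(8h)$ in $[0,2\pi)$. Among the real even trigonometric polynomials $\hat f(\omega)=\sum_{|k|<2h}\hat\gamma_k\cos(k\omega)$, with $\hat\gamma_{-k}=\hat\gamma_k$, choose one that minimizes
\[
\max_{\omega\in\Omega_h}\big|\hat f(\omega)-2\hat Q_{2h}(\omega)+\hat Q_h(\omega)\big| .
\]
Our estimator is the $n\times n$ banded Toeplitz matrix $\hat\Sigma_h=(\hat\gamma_{i-j})$. We replace it by zero if its norm exceeds $2/C_2$. The procedure consists of $O(n)$ convex programs, each of size polynomial in $n$ and $p$.

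\section{Asymptotic results}\label{sec:asymptotics}

Fix $\alpha>0$, $A>1$, $C_0,C_1>0$ and $C_2\in(0,1)$. We work under four assumptions.
\begin{enumerate}
\item {\bf Error.} $\ve\sim N(0,\Sigma_e)$, where $\Sigma_e=(\gamma_{i-j})$ has its eigenvalues in $[C_2,C_2^{-1}]$ and $\sum_{h<k<n}|\gamma_k|\le C_1h^{-\alpha}$ for all $h\ge1$. We call this class $\mathcal T$.

\item {\bf Sparsity and smoothness.} $|\vbeta(t)|_0\le s$ for every $t\in[0,1]$, and each $\beta_j$ is twice continuously differentiable with $|\beta_j'|,|\beta_j''|\le C_0$. We call this class $\mathcal B$.

\item {\bf Design.} For every window $W$ of $\ell$ consecutive indices,
\begin{enumerate}
\item $\|\vb\|_W\le A|\vb|_2$ whenever $|\vb|_0\le s$;
\item $\|\vb\|_W\ge A^{-1}|\vb|_2$ whenever $|\vb_{S^c}|_1\le3|\vb_S|_1$ for some $|S|\le s$.
\end{enumerate}
We call this class $\mathcal D(\ell)$.

\item {\bf Growth.} $n\le p\le e^{\sqrt n}$ and $C_*sq\le\ell\le L_*$, where $C_*\ge1$ is a large constant depending on $A$ and $\alpha$.
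\end{enumerate}
Assumption 1 is the covariance class in the supplement of \cite{chenhe}. There $\alpha=\varrho-1$, where $\varrho>1$ is the decay exponent of the moving average coefficients of the errors. Assumptions 2 and 3(a) are the sparsity and smoothness conditions of that paper, with $\ell$ the size of the kernel window. Assumption 3(b) is a restricted eigenvalue condition in $\ell^2$ form, cf.\ \cite{brt}. It implies the $\ell^1$ form used in \cite{chenhe} with the uniform kernel. Our upper bound therefore asks for somewhat more at this point, while our lower bound holds under either form. Assumption 4 covers windows from the length at which an iid Gaussian design satisfies Assumption 3 up to the length $L_*$.

Define
\[
r_0=\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+1}},\qquad
\ell_1=q\,(\sqrt s\,\eta)^{-\frac1{\alpha+1}},\qquad
\ell_2=sq\,(s\eta)^{-\frac1{\alpha+1}},
\]
and the price
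\begin{equation}\label{eqn:price}
\Delta=\begin{cases}
r_1:=(\sqrt s\,\eta)^{\alpha/(\alpha+1)} & \text{if }\ell\le\ell_1,\\[2pt]
r_2:=(s\ell\eta^2/q)^{\alpha/(2\alpha+1)} & \text{if }\ell_1<\ell<\ell_2,\\[2pt]
r_3:=(s\eta)^{\alpha/(\alpha+1)} & \text{if }\ell\ge\ell_2 .
\end{cases}
\end{equation}
It is continuous and nondecreasing in $\ell$, and $r_1\le\Delta\le r_3\le1$. For real $h\ge1$, let
\[
s_h=\min\{s,\ \max(1,\ell/(hq))\}.
\]
The function $h\mapsto h\eta\sqrt{ss_h}$ is increasing. Checking the three cases shows that it meets $h^{-\alpha}$ at $h_*=\Delta^{-1/\alpha}$:
\begin{equation}\label{eqn:cross}
h_*\eta\sqrt{ss_{h_*}}=h_*^{-\alpha}=\Delta,\qquad 1\le h_*\le r_1^{-1/\alpha}\le\eta^{-1/(\alpha+1)} .
\end{equation}

\begin{thm}[Upper bound]\label{thm:upper}
Let Assumptions 1--4 hold. There are constants $\vartheta,C_\lambda,C_{\mathcal K}$ such that, for each integer $1\le h\le1/\eta$, with probability at least $1-C/n$,
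\begin{equation}\label{eqn:upper}
\|\hat\Sigma_h-\Sigma_e\|\le C\Big\{h^{-\alpha}+\sqrt{\frac{h\log n}{n}}+h\eta\sqrt{ss_h}\Big\}.
\end{equation}
For $h=\lfloor\max(r_0,\Delta)^{-1/\alpha}\rfloor$, we have $\E\|\hat\Sigma_h-\Sigma_e\|\le C(r_0+\Delta)$.
\end{thm}

\begin{rmk}
The bound \eqref{eqn:old} has the form $H^{-\alpha}+Hx$ with $x\ge\sqrt{s\eta}$. It is therefore at least $x^{\alpha/(\alpha+1)}\ge\sqrt{r_3}\ge\sqrt\Delta$. Its first term is also polynomially larger than $r_0$. Part of the improvement comes from pooling all blocks and from tapering. The reduction from $s$ to $\sqrt{ss_h}$ comes from \eqref{eqn:refit}.
\end{rmk}

\begin{exmp}
To see the purpose of \eqref{eqn:refit}, take a design with iid $N(0,1)$ entries and add a small constant multiple of $s^{-1/2}$ to every entry of the first $s$ columns. As in Case I of Lemma \ref{lem:design}, this design lies in $\mathcal D(\ell)$ with high probability. Let $\beta_j\equiv\eps\lambda$ for $j\le s$, and let the other coefficients vanish. The mean is then $\mu_i=\eps\lambda\sqrt s\,(c+\bar w_i)$, with $\bar w_i$ iid $N(0,1)$. By Bernstein's inequality, its contribution to each coordinate of the gradient of the loss in \eqref{eqn:pilot} at zero is at most $C\eps\lambda$. For small $\eps$ the Lasso thus returns zero, and $\hat\ve=\ve+\vmu$, with high probability. The leftover signal has $N^{-1}\vmu^\top B_{h,0}\vmu\ge c'hs\eta$, however short the windows are. This exceeds the last term of \eqref{eqn:upper} by the order $\sqrt{s/s_h}$.
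\end{exmp}

We now turn to the converse. The estimator may depend on the design and on all the constants.

\begin{thm}[Lower bound]\label{thm:lower}
Let Assumption 4 hold. Suppose that $s\ge2$ and that
\begin{equation}\label{eqn:dim}
p^{1-\delta}\ge s^2n^{2/5}
\end{equation}
for a fixed $\delta\in(0,1)$. Put $\chi=\sqrt{\log p}$ if $\ell_1<\ell<\ell_2$, and $\chi=1$ otherwise. Then there is a deterministic design $X\in\mathcal D(\ell)$ such that
\[
\inf_{\hat\Sigma}\ \sup_{\vbeta\in\mathcal B,\ \Sigma_e\in\mathcal T}\Prob\Big(\|\hat\Sigma-\Sigma_e\|\ge c\,(r_0+r_1+\Delta/\chi)\Big)\ge\frac14 .
\]
\end{thm}

Condition \eqref{eqn:dim} holds for some $\delta$ whenever $s\le n^{0.29}$, and for all admissible $s$ if $p\ge n^{2.01}$. Under the conditions of Theorem \ref{thm:lower}, the two theorems give
\begin{equation}\label{eqn:minimax}
c\,(r_0+r_1+\Delta/\chi)\ \le\ \mathfrak R:=\sup_{X\in\mathcal D(\ell)}\inf_{\hat\Sigma}\sup_{\mathcal B,\mathcal T}\E\|\hat\Sigma-\Sigma_e\|\ \le\ C(r_0+\Delta).
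\end{equation}
Hence $\mathfrak R\asymp r_0+\Delta$ if $\ell\le\ell_1$, if $\ell\ge\ell_2$, or if $s$ is bounded.

\begin{exmp}
Let $s\ge2$ be bounded and let $p$ be polynomial in $n$. For every admissible $\ell$,
\[
\mathfrak R\asymp\Big(\frac{\log n}{n}\Big)^{\min\left\{\frac{\alpha}{2\alpha+1},\ \frac{4\alpha}{5\alpha+5}\right\}} .
\]
The rate $r_0$ for observed errors is attained exactly when $\alpha\ge1/3$, that is, when $\varrho\ge4/3$. The short-range dependent class $\varrho>1$ of \cite{chenhe} thus splits in two, even with only two active predictors at each time.
\end{exmp}

\begin{exmp}
Let $\alpha=1/2$, $s\asymp n^{1/5}$ and $p=n$, and ignore logarithms. Observed errors would give the rate $n^{-1/4}$. The risk $\mathfrak R$ is $n^{-7/30}$ for $n^{1/5}\le\ell\le n^{7/15}$, it is $\ell^{1/4}n^{-7/20}$ for $n^{7/15}\le\ell\le n^{3/5}$, and it is $n^{-1/5}$ for $n^{3/5}\le\ell\le n^{4/5}$. So all three regimes occur and can dominate $r_0$.
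\end{exmp}

\begin{rmk}
The hard instances also meet two further requirements of \cite{chenhe}. At least $p/2\gg\ell$ columns of the design are drawn with iid Gaussian entries, so it can be chosen with the nonzero eigenvalues of every window Gram matrix at least one. Also, the autocovariances used in the proof differ from those of unit white noise by at most $C\eps(1+|k|)^{-\varrho}$, with $\eps$ small. Sequences with this decay form a Banach algebra under convolution. The power series of the logarithm and the exponential therefore give a causal moving average representation with coefficients $O((m+1)^{-\varrho})$.
\end{rmk}

\section{Discussions}\label{sec:discussion}

The bounds in \eqref{eqn:minimax} determine the polynomial order of the risk under Assumption 4 and \eqref{eqn:dim} when $s\ge2$ and $p$ is polynomial in $n$. We have not closed the logarithmic gap for $\ell_1<\ell<\ell_2$. The lower bound does not cover $s=1$ or dimensions violating \eqref{eqn:dim}, and particular designs may be easier than the worst one. The estimator uses $s$, $\ell$, $\alpha$ and the constants in the assumptions, and we have not studied adaptation.

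The variances in the p-values of \cite{chenhe} are quadratic forms $\vv^\top\Sigma_e\vv$. Theorem \ref{thm:upper} estimates all such forms at once, with relative error $O_\Prob(r_0+\Delta)$. Theorem \ref{thm:lower} concerns this uniform task, and it does not exclude a faster rate for a single form.

\section{Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Here $X$ and $\ve$ are restricted to the first $N$ rows, and each $\Lambda\in\mathcal H$ is identified with a diagonal matrix. Note that $2h\le2L_*/q\le L$. Let $Q_h(\omega)=N^{-1}\ve^\top B_{h,\omega}\ve$.

By Lemma \ref{lem:pilot}, $\hat\ve-\ve\in\mathcal K$ with probability at least $1-C/n$. On this event, taking $\vmu=\hat\ve-\ve$ in \eqref{eqn:refit} gives $\hat Q_h\le Q_h$. Conversely, $\hat\ve-\vmu\in\ve+2\mathcal K$ for every $\vmu\in\mathcal K$, and $B_{h,\omega}$ is nonnegative definite. Using \eqref{eqn:shell}, we get
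\[
0\le Q_h(\omega)-\hat Q_h(\omega)\le\frac4N\sup_{\vmu\in\mathcal K}\ve^\top B_{h,\omega}\vmu
\le\frac{C\sqrt s}{N}\sum_{\Lambda\in\mathcal H}\Big(\frac{|\Lambda|}n\Big)^2\big|X^\top\Lambda B_{h,\omega}\ve\big|_{(s)} .
\]
The same holds with $2h$ in place of $h$, and $s_{2h}\le s_h$. We apply Lemma \ref{lem:top} with a union bound over the $O(n^2)$ pairs $(\Lambda,\omega)\in\mathcal H\times\Omega_h$. Since $\sum_\Lambda(|\Lambda|/n)^2\le4(N/L)(L/n)^2$, both differences are at most
\begin{equation}\label{eqn:D}
C\sqrt s\,b_*^2\,h\sqrt{s_hq/L}\le Ch\eta\sqrt{ss_h}
\end{equation}
on all of $\Omega_h$, with probability at least $1-C/n$.

The function $\tilde f=2Q_{2h}-Q_h$ is an even trigonometric polynomial of degree less than $2h$, so it competes in the definition of $\hat f$. By Bernstein's inequality for the derivative, the sup norm of such a polynomial is at most $(1-\pi/8)^{-1}<2$ times its maximum modulus on $\Omega_h$. Thus \eqref{eqn:D} gives $\|\hat f-\tilde f\|_\infty\le Ch\eta\sqrt{ss_h}$.

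We have $\|B_{h,\omega}\|_F^2\le Nh$, $\|B_{h,\omega}\|\le h$ and $h\log n\le n$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{vershynin} and the same grid argument give $\|\tilde f-\E\tilde f\|_\infty\le C\sqrt{h\log n/n}$ with probability at least $1-C/n$.

Let $f(\omega)=\sum_{|k|<n}\gamma_k\cos(k\omega)$. The lag weights $2(1-|k|/(2h))_+-(1-|k|/h)_+$ lie in $[0,1]$ and equal one for $|k|\le h$. Hence
\[
\|\E\tilde f-f\|_\infty\le\sum_{|k|>h}|\gamma_k|+\frac hN\sum_k|\gamma_k|\le C(h^{-\alpha}+h/n).
\]
The norm of a Toeplitz matrix is at most the sup norm of its symbol, so \eqref{eqn:upper} follows. The final replacement by zero never increases the loss, and it keeps the loss below $3/C_2$. The bound in expectation now follows from \eqref{eqn:cross}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to obtain each of the three terms separately and to keep the design for the largest. Below, $\eps>0$ is a sufficiently small constant, chosen last.

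\medskip\noindent{\it Step 1: the term $r_0$.}
This is the rate of \cite{cairenzhou}, and we include the short argument for the class $\mathcal T$. Take any design in $\mathcal D(\ell)$, $\vbeta=0$, $h=\lceil r_0^{-1/\alpha}\rceil$, and
\[
\Sigma^{(m)}=I_n+\eps h^{-\alpha-1}B_{h,\omega_m},\qquad\omega_m=2\pi m/h,\quad1\le m<h/2 .
\]
These matrices belong to $\mathcal T$. The Fej\'er kernel equals $h$ at zero and vanishes at the other multiples of $2\pi/h$ modulo $2\pi$. Testing on the vector $n^{-1/2}(e^{\sqrt{-1}\,i\omega_m})_{i\le n}$ therefore gives $\|B_{h,\omega_m}-B_{h,\omega_{m'}}\|\ge h/2-O(h^2/n)$ for $m\ne m'$. So the matrices are $c\eps r_0$-separated. The Kullback--Leibler divergence of $N(0,\Sigma^{(m)})$ from $N(0,I_n)$ is at most $\|\Sigma^{(m)}-I_n\|_F^2\le\eps^2\log n$. Since $\log h\asymp\log n$, Fano's inequality gives the claim.

\medskip\noindent{\it Step 2: parameters.}
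The remaining construction has five parameters $h,\kappa,g,M,\tau$. We shall show that it gives a lower bound of order
\[
\Theta=\kappa g\tau sh\eta/q .
\]
For $\ell>\ell_1$, put $\kappa_*=s_{h_*}/s=\min\{1,\ell/(h_*sq)\}$. By \eqref{eqn:cross}, $\Delta=h_*s\eta\sqrt{\kappa_*}$. We use three choices. Case I is available for every $\ell$, and the other two require $\ell>\ell_1$.
\begin{center}\small
\begin{tabular}{llcccccc}
\toprule
Case & Range & $h$ & $\kappa$ & $g$ & $M$ & $\tau$ & $\Theta\ge$\\ \midrule
I & & $\lfloor r_1^{-1/\alpha}\rfloor$ & $1/s$ & $\lfloor\sqrt s\rfloor$ & $g\lceil p^{\delta/4}\rceil$ & $q$ & $r_1/4$\\
II & $\kappa_*\ge1/q$ & $\lfloor h_*\rfloor$ & $\kappa_*$ & $1$ & $1$ & $q$ & $\sqrt{\kappa_*}\,\Delta/2$\\
III & $q/s<\kappa_*<1/q$ & $\lfloor h_*\rfloor$ & $\kappa_*$ & $\lfloor\sqrt{q/\kappa_*}\rfloor$ & $\lceil g/q\rceil$ & $1$ & $\Delta/(4\sqrt q)$\\ \bottomrule
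\end{tabular}
\end{center}
These choices cover the theorem. Case I gives $r_1$, which equals $\Delta$ for $\ell\le\ell_1$. For $\ell\ge\ell_2$ we have $\kappa_*=1$, and Case II gives $\Delta$. In between, Cases II and III give $\Delta/\sqrt q$ unless $\kappa_*\le q/s$. In that event $\Delta\le h_*\eta\sqrt{sq}\le\sqrt q\,r_1$, and Case I suffices.

In all cases,
\begin{equation}\label{eqn:par}
g\le\sqrt s,\quad\tau\le q,\quad\kappa g^2\tau\le q,\quad M\le2gp^{\delta/4},\quad h\le\eta^{-1/(\alpha+1)},\quad\Theta\le h^{-\alpha}.
\end{equation}
In Cases II and III we also have
\begin{equation}\label{eqn:par2}
\kappa gM\le3,\qquad hq\le\kappa hsq\le\ell .
\end{equation}

\medskip\noindent{\it Step 3: a random design.}
Fix a smooth function $\phi\ge0$ that is positive exactly on $(-1/2,3/2)$ and satisfies $\sum_{\nu\in\mathbb Z}\phi(u-\nu)^2=1$. Put $\phi_\nu(i)=\phi(i/L_*-\nu)$ for the integers $-1\le\nu\le n/L_*+1$. There are $K\le Cn^{1/5}$ of them, and $\sum_\nu\phi_\nu(i)^2=1$ for $1\le i\le n$. Two different $\phi_\nu$ of the same parity are never both nonzero.

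Fix a real even Schwartz function $\psi$ with $\int\psi^2=1$ and Fourier transform supported in $[-1,1]$. For the at most $2n$ integers $m$ with $-L_*/4\le mh\le n+L_*/4$, put
\[
\psi_m(i)=\psi(i/h-m)\,\mathbf 1(|i-mh|\le L_*/4),\qquad\nu(m)=\lfloor mh/L_*\rfloor .
\]
Then $\phi_{\nu(m)}\ge c$ on the support of $\psi_m$. Fix also a bounded random variable $\xi$ whose first $R$ moments are those of $N(0,1)$. It exists by Gauss--Hermite quadrature. The integer $R\ge2$ depends only on $\alpha$ and is specified in Lemma \ref{lem:gauss}.

Let $P=\lfloor p/(4gM)\rfloor$. Form $2P$ disjoint {\it clusters} of $gM$ columns each, and call $P$ of them even and $P$ odd. Divide each cluster into $g$ {\it cells} of $M$ columns. Let $\xi_{Gm}$, indexed by clusters $G$ and by $m$, be iid copies of $\xi$. Let $w_{ij}$ be iid $N(0,1)$ and independent of them. With $0/0=0$, define
\begin{equation}\label{eqn:design}
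z_G(i)=\sum_{m:\ \nu(m)\text{ has the parity of }G}\xi_{Gm}\frac{\psi_m(i)}{\phi_{\nu(m)}(i)},\qquad
X_{ij}=w_{ij}+\eps_0\sqrt\kappa\,z_G(i)\quad(j\in G).
\end{equation}
For columns outside the clusters, put $X_{ij}=w_{ij}$. We have $|z_G(i)|\le C$. If $\nu$ has the parity of $G$, then
\begin{equation}\label{eqn:cancel}
\phi_\nu(i)z_G(i)=\sum_{m:\,\nu(m)=\nu}\xi_{Gm}\psi_m(i).
\end{equation}
By Lemma \ref{lem:design}, $X\in\mathcal D(\ell)$ with probability tending to one if the constant $\eps_0\in(0,1)$ is small.

\medskip\noindent{\it Step 4: a prior.}
Let
\[
k=\lfloor s/(2g)\rfloor,\qquad a^2=\eps\tau/L_*,\qquad\theta=\eps_0ag\sqrt\kappa .
\]
Since $s\ge2$ and $g\le\sqrt s$ is an integer, we have $2g\le s$, and so $s/4\le kg\le s/2$. By \eqref{eqn:par} and $sq\le L_*$,
\begin{equation}\label{eqn:amp}
a^2\le\eps\eta,\qquad kga^2\le\eps,\qquad\theta^2\le\eps\eta,\qquad \eps\eps_0^2\Theta/4\le k\theta^2h\le\eps\Theta .
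\end{equation}
For each $\nu$, make $k$ draws, with all $Kk$ draws independent. A draw selects a uniform cluster with the parity of $\nu$, and then a uniform column from each of its cells. It adds $a\phi(t/b_*-\nu)$ to $\beta_j(t)$ for each of the $g$ selected columns $j$.

At most $2kg\le s$ coefficients are nonzero at any time. If no cluster is selected twice for the same $\nu$, then $|\beta_j'|,|\beta_j''|\le Ca/b_*^2\le C\sqrt\eps$, so $\vbeta\in\mathcal B$. By \eqref{eqn:dim} and \eqref{eqn:par},
\begin{equation}\label{eqn:P}
P\ge cp^{1-\delta/4}/g^2\ge cp^{3\delta/4}(Kk)^2 .
\end{equation}
A repetition therefore has probability at most $Kk^2/P=o(1)$.

\medskip\noindent{\it Step 5: two hypotheses.}
Let $\Prob_X$ be the law of $\vy$ given $X$, when $\vbeta$ has this prior and $\Sigma_e=I_n$. Let $\rho=\psi*\psi$, and put
\begin{equation}\label{eqn:Sigma1}
\Sigma_1=(1+kga^2)I_n+k\theta^2T,\qquad T=\big(\rho((i-j)/h)\big)_{i,j\le n}.
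\end{equation}
Lemmas \ref{lem:cover} and \ref{lem:gauss} give $\E_X\TV(\Prob_X,N(0,\Sigma_1))\to0$, where $\TV$ is the total variation distance. Hence we can fix $X\in\mathcal D(\ell)$ for which this distance is at most $1/2$, even after the prior is conditioned on having no repetition.

The matrix $T$ is nonnegative definite and $\|T\|\le\sum_j|\rho(j/h)|\le Ch$. Since $|\rho(x)|\le C|x|^{-\alpha-1}$, the lag $j\ne0$ entry of $\Sigma_1$ has modulus at most
\[
Ck\theta^2h^{\alpha+1}|j|^{-\alpha-1}\le C\eps|j|^{-\alpha-1},
\]
by \eqref{eqn:amp} and $\Theta\le h^{-\alpha}$. The eigenvalues of $\Sigma_1$ lie in $[1,1+C\eps]$. Thus $\Sigma_1\in\mathcal T$, and $N(0,\Sigma_1)$ is the law of $\vy$ under $\vbeta=0$ and $\Sigma_e=\Sigma_1$.

Finally, $\rho\ge1/2$ near the origin. Testing $T$ on the indicator of $\lceil ch\rceil$ consecutive coordinates gives $\|T\|\ge ch/2$, so $\|\Sigma_1-I_n\|\ge c\eps\Theta$. By Le Cam's two-point argument, every estimator has error at least $\|\Sigma_1-I_n\|/2$ with probability at least $1/4$ under one of the two hypotheses.
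\end{proof}

\section*{Supplementary Material}

\subsection*{Technical lemmas for the upper bound}

An interval $W$ with $|W|\ge\ell$ is covered by at most $2|W|/\ell$ windows, and it contains at least $|W|/(2\ell)$ disjoint ones. So Assumption 3 holds on $W$ with $A'=2A$ in place of $A$. For all $\vb$ and all $|S|\le s$, it follows that
\begin{align}
\|\vb\|_W&\le A'|\vb|_*,\label{eqn:d1}\\
|\vb|_*&\le A'\|\vb\|_W+(A'^2+2)s^{-1/2}|\vb|_1,\label{eqn:d2}\\
|\vb_S|_1&\le\tfrac13|\vb_{S^c}|_1+A'\sqrt s\,\|\vb\|_W.\label{eqn:d3}
\end{align}
The first two inequalities use \eqref{eqn:shell}, together with $|\vb_{S_0}|_2\le A'\|\vb_{S_0}\|_W$ for the second. For the third, distinguish whether or not $|\vb_{S^c}|_1\le3|\vb_S|_1$.

\begin{lem}\label{lem:pilot}
Under Assumptions 1--4, for suitable $\vartheta,C_\lambda,C_{\mathcal K}$, we have $\hat\ve-\ve\in\mathcal K$ with probability at least $1-C/n$.
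\end{lem}

\begin{proof}
Fix a block $I$. For a dyadic subinterval $J$, let $\vd_J$ be the value of $\vbeta$ at its midpoint minus the average of the values at its two endpoints. Successive linear interpolation gives, for $i\in I$,
\begin{equation}\label{eqn:faber}
\vbeta(t_i)=(1-u_i)\vbeta(t_{i_0})+u_i\vbeta(t_{i_0+L})+\sum_{J\subset I}\Lambda_J(i)\vd_J .
\end{equation}
We have $|\vd_J|_0\le3s$ and $|\vd_J|_\infty\le C_0(|J|/n)^2/8$. Hence $|\vd_J|_*\le C_0\sqrt s(|J|/n)^2$, as required in \eqref{eqn:K}. Let $\vd=(\vd_0,\vd_1)$ be the error of \eqref{eqn:pilot} in estimating $(\vbeta(t_{i_0}),\vbeta(t_{i_0+L}))$. Since $\lambda\asymp(L/n)^2$, it remains to prove that $|\vd_0|_*+|\vd_1|_*\le C\sqrt s\lambda$.

By \eqref{eqn:d1}, the hats in \eqref{eqn:faber} contribute to the mean a vector whose root mean square on $I$ is at most $A'\sum_J|\vd_J|_*\le C\sqrt s\lambda$. For a ramp $\Lambda$, the Gaussian variable $2L^{-1}\sum_{i\in I}\Lambda(i)X_{ij}e_i$ has variance at most $4A'^2/(C_2L)$. For large $C_\lambda$, all these variables, over all blocks, are at most $\lambda/4$ in modulus with probability at least $1-C/n$. We work on this event.

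Let $S$ be the support of the pair of endpoint values, and let $U$ be the root mean square of $\vx_i^\top\{(1-u_i)\vd_0+u_i\vd_1\}$ on $I$. Comparing the objective at the minimizer and at the endpoint values gives
\[
\tfrac12U^2+\tfrac34\lambda|\vd_{S^c}|_1\le\tfrac54\lambda|\vd_S|_1+Cs\lambda^2 .
\]
Let $W_0$ and $W_1$ be the first and last $\vartheta L\ge\ell$ indices of $I$, and put $V=\|\vd_0\|_{W_0}+\|\vd_1\|_{W_1}$. By \eqref{eqn:d3}, $|\vd_S|_1\le\frac13|\vd_{S^c}|_1+A'\sqrt sV$. Therefore
\begin{equation}\label{eqn:basic}
2U^2+\lambda|\vd|_1\le6A'\lambda\sqrt s\,V+Cs\lambda^2 .
\end{equation}
With \eqref{eqn:d2}, this gives
\begin{equation}\label{eqn:star}
|\vd_0|_*+|\vd_1|_*\le C_AV+C\sqrt s\lambda,
\end{equation}
where $C_A\ge1$ depends only on $A$. We have $u_i\le\vartheta$ on $W_0$ and $1-u_i\le\vartheta$ on $W_1$. Hence, by \eqref{eqn:d1},
\[
V\le2\vartheta^{-1/2}U+2\vartheta A'(|\vd_0|_*+|\vd_1|_*).
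\]
Choose $\vartheta\le1/(4A'C_A)$. Then $V\le C(U+\sqrt s\lambda)$, and \eqref{eqn:basic} yields $U+V\le C\sqrt s\lambda$. The claim follows from \eqref{eqn:star}.
\end{proof}

The next lemma says that, under a sparse eigenvalue bound, few columns can have much energy in a space of small effective dimension.

\begin{lem}\label{lem:profile}
Let $\Gamma$ be nonnegative definite with $\|\Gamma\|\le1$ and $\tr\,\Gamma\le d$. Suppose that vectors $\vu_1,\dots,\vu_p$ satisfy $\sum_{j\in S}\vu_j\vu_j^\top\preceq\Gamma$ for all $|S|\le s$. Then, for every set $F$ of at least $s$ indices,
\[
\frac1{|F|}\sum_{j\in F}|\vu_j|_2^2\le\frac Cs\Big(1+\frac{d}{\log(e|F|/s)}\Big).
\]
\end{lem}

\begin{proof}
Order the vectors by decreasing length. Taking traces gives $\sum_{j\le s}|\vu_j|_2^2\le d$. We claim that
\begin{equation}\label{eqn:profile}
|\vu_j|_2^2\le Cs^{-1}\{1+d/\log(ej/s)\},\qquad j\ge s .
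\end{equation}
This is clear if $j<4s$ or if $r:=|\vu_j|_2$ satisfies $r^2\le4/s$. Otherwise, consider the unit vectors $\vv_i=\vu_i/|\vu_i|_2$ for $i\le j$. Each has inner product at least $1/2$ with fewer than $s$ of them, because $sr^2/4>1\ge\|\Gamma\|$.

Let $m=\lfloor j/(2s)\rfloor\ge2$. We can greedily select $s$ disjoint families of $m$ indices, with pairwise inner products below $1/2$ in each family. Indeed, at every step fewer than $j/2$ indices have been used, and fewer than $j/2$ are excluded by the current family. Within a family the $\vv_i$ are $1$-separated. For a standard Gaussian vector $\vz$, Sudakov's minoration \cite[Theorem 7.4.1]{vershynin} therefore gives $\E\max_i\vv_i^\top\vz\ge c\sqrt{\log m}$ over each family. Let $S$ consist of one maximizer from each family. By Jensen's inequality,
\[
c^2sr^2\log m\le\E\sum_{i\in S}(\vu_i^\top\vz)^2\le\E\,\vz^\top\Gamma\vz\le d,
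\]
which proves \eqref{eqn:profile}. The lemma follows by summation, since $s+\sum_{s<j\le|F|}1/\log(ej/s)\le C|F|/\log(e|F|/s)$.
\end{proof}

\begin{lem}\label{lem:top}
Under Assumptions 1, 3 and 4, let $h\le L$, $\omega\in\mathbb R$ and $\Lambda\in\mathcal H$. With probability at least $1-p^{-4}$, the vector $\vz=X^\top\Lambda B_{h,\omega}\ve$ satisfies $|\vz|_{(s)}\le Ch\sqrt{Ls_hq}$.
\end{lem}

\begin{proof}
Write $B=B_{h,\omega}$, and let $I$ be the block that supports $\Lambda$. For an $s$-sparse unit vector $\vb$, we have $\Var(\vb^\top\vz)\le Ch^2|\Lambda X\vb|_2^2\le Ch^2L$. By Gaussian concentration, $|\vz|_{(s)}\le\E|\vz|_{(s)}+Ch\sqrt{Lq}$ with the stated probability. Also $\E|\vz|_{(s)}\le\sqrt s\,\E|\vz|_\infty\le Ch\sqrt{Lsq}$. So it suffices to prove
\begin{equation}\label{eqn:topgoal}
\E|\vz|_{(s)}^2\le Ch^2L(q+d),\qquad d=2\max(\ell,h)/h .
\end{equation}

Cut $I$ into intervals $W$ with lengths between $\max(\ell,h)$ and $2\max(\ell,h)$. Let $\Gamma_W$ be the principal submatrix of $h^{-1}\Lambda B\Lambda$ on $W$. Then $\|\Gamma_W\|\le1$ and $\tr\,\Gamma_W\le d$. Let $X_j$ be the $j$-th column of $X$ and $X_{W,j}$ its restriction to $W$. By Assumption 3(a), the vectors
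\[
\vu_{j,W}=\Gamma_W^{1/2}X_{W,j}\big/\big(A'\sqrt{|W|}\big)
\]
satisfy the condition of Lemma \ref{lem:profile}. The entries of $B$ between nonadjacent intervals vanish. Using $B^2\preceq hB$ and separating the even and odd intervals, we get
\[
\sigma_j^2:=\Var(z_j)\le Ch\,X_j^\top\Lambda B\Lambda X_j\le Ch^2\sum_W|W|\,|\vu_{j,W}|_2^2 .
\]
Relabel the columns so that $\sigma_j$ is nonincreasing. For $j\ge s$, apply Lemma \ref{lem:profile} in every $W$ with $F=\{1,\dots,j\}$. This gives
\[
\sigma_j^2\le\frac1j\sum_{i\le j}\sigma_i^2\le\frac{Ch^2L}{s}\Big(1+\frac d{\log(ej/s)}\Big).
\]
For large $C'$, the number $x=C'h^2L(q+d)/s$ is thus at least $8\sigma_j^2\log(ej/s)$ for all $j>s$. Hence $\E(z_j^2-x)_+\le4\sigma_j^2e^{-x/(2\sigma_j^2)}\le x(s/j)^4$ for these $j$. Now \eqref{eqn:topgoal} follows from
\[
|\vz|_{(s)}^2\le\sum_{j\le s}z_j^2+sx+\sum_{j>s}(z_j^2-x)_+ .\qedhere
\]
\end{proof}

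\subsection*{Technical lemmas for the lower bound}

We keep the assumptions of Theorem \ref{thm:lower} and the notation of its proof.

\begin{lem}\label{lem:design}
If $\eps_0$ is small and $C_*$ is large, the design \eqref{eqn:design} belongs to $\mathcal D(\ell)$ with probability tending to one.
\end{lem}

\begin{proof}
We use the following case of the matrix deviation inequality \cite{liaw}. Let $\Xi$ have $d$ rows, at most $p$ columns, and iid sub-Gaussian entries with mean zero and variance one. With probability at least $1-2p^{-3}$,
\begin{equation}\label{eqn:dev}
\sup_{|\vb|_1\le R_1,\ |\vb|_2\le R_2}\Big||\Xi\vb|_2-\sqrt d\,|\vb|_2\Big|\le C(R_1+R_2)\sqrt q,
\end{equation}
where $C$ depends only on the sub-Gaussian norm.

Let $|\vb|_*\le1$. By \eqref{eqn:dev} and a union bound, the root mean square of $\sum_jw_{ij}b_j$ on every window differs from $|\vb|_2$ by at most $C\sqrt{sq/\ell}\le CC_*^{-1/2}$. For the cluster part, put $b_G=\sum_{j\in G}b_j$. Then $\sum_G|b_G|\le\sqrt s$ and $\sum_Gb_G^2\le gM$. We claim that, with probability tending to one, for all windows $W$ and all such $\vb$,
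\begin{equation}\label{eqn:cluster}
\frac\kappa\ell\sum_{i\in W}\Big(\sum_Gb_Gz_G(i)\Big)^2\le C .
\end{equation}
In Case I this follows from $|z_G|\le C$ and $\kappa=1/s$.

In Cases II and III, we treat the even and odd clusters separately. Let $\zeta_m=\sum_Gb_G\xi_{Gm}$, where the sum is over one parity. Divide the indices $m$ into consecutive runs of length $d=\lceil\ell/h\rceil\ge q$, the last run possibly being shorter. By \eqref{eqn:dev} and a union bound, the sum of $\zeta_m^2$ over each run is at most $C(dgM+sq)$. By the Cauchy--Schwarz inequality and the decay of $\psi$,
\[
\Big(\sum_Gb_Gz_G(i)\Big)^2\le C\sum_m\zeta_m^2|\psi(i/h-m)|,\qquad
\sum_{i\in W}|\psi(i/h-m)|\le\frac{Ch}{(1+\mathrm{dist}(mh,W)/h)^2}.
\]
Summing over the runs bounds the left side of \eqref{eqn:cluster} by $C\kappa(h/\ell)(dgM+sq)$. This is at most $C$ by \eqref{eqn:par2}.

By homogeneity, $\big|\|\vb\|_W-|\vb|_2\big|\le C(C_*^{-1/2}+\eps_0)|\vb|_*$ for all $\vb$ and all windows. The vectors in Assumption 3 satisfy $|\vb|_*\le5|\vb|_2$, and $A>1$. The lemma follows.
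\end{proof}

Let $\vv_\nu\in\mathbb R^n$ be the contribution to the mean of $\vy$ from one draw with index $\nu$. Given $X$, the response is $\ve\sim N(0,I_n)$ plus $Kk$ independent contributions. Let $\pi_\nu$ be the law of $\vv_\nu$ averaged over $X$. Let $\bar\Prob$ be the law of $\ve$ plus $k$ independent draws from each $\pi_\nu$.

\begin{lem}\label{lem:cover}
For small $\eps$, we have $\E_X\TV(\Prob_X,\bar\Prob)\to0$.
\end{lem}

\begin{proof}
Let $\varphi$ be the $N(0,I_n)$ density. Given $X$, the density of $\ve+\vv_\nu$ is $f_\nu=P^{-1}\sum_Gf_{\nu,G}$, where $f_{\nu,G}$ is the density when cluster $G$ is selected. The $P$ random functions $f_{\nu,G}$ are iid. Replace the $Kk$ contributions one at a time. Since convolution does not increase total variation,
\[
\TV(\Prob_X,\bar\Prob)\le k\sum_\nu\int|f_\nu-\E_Xf_\nu| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn:second}
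\Big(\E_X\int|f_\nu-\E_Xf_\nu|\Big)^2\le\int\frac{\Var_X(f_\nu)}{\varphi}\le\frac1P\,\E_X\int\frac{f_{\nu,G}^2}{\varphi}=\frac1P\,\E\exp(\vv^\top\vv').
\end{equation}
Here $\vv$ and $\vv'$ come from two independent selections of columns in the same cluster $G$ of the same design.

The two selections agree in $O\sim\mathrm{Bin}(g,1/M)$ cells. Condition on the selections and on the $\xi_{Gm}$. Then $\vv=\vz+\vu+\vu_1$ and $\vv'=\vz+\vu+\vu_2$, where $\vz=\theta\phi_\nu z_G$ is fixed. The vectors $\vu,\vu_1,\vu_2$ are independent centered Gaussian vectors with independent coordinates. The coordinates of $\vu$ have variances $Oa^2\phi_\nu(i)^2$, and those of $\vu_1$ and $\vu_2$ have variances $(g-O)a^2\phi_\nu(i)^2$. All these variances are at most $\eps$ by \eqref{eqn:amp}, and at most $3L_*$ coordinates are involved.

For independent $U_1,U_2\sim N(0,\sigma^2)$ with $\sigma^2\le1/16$,
\[
\E e^{(x+U_1)(x+U_2)}=(1-\sigma^4)^{-1/2}e^{x^2/(1-\sigma^2)}\le e^{\sigma^4+2x^2},\qquad\E e^{4U_1^2}\le e^{8\sigma^2}.
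\]
Using also $2|\vz+\vu|_2^2\le4|\vz|_2^2+4|\vu|_2^2$, we see that the conditional expectation of $\exp(\vv^\top\vv')$ is at most
\[
\exp\big(3L_*g^2a^4+4|\vz|_2^2+24L_*a^2O\big).
\]
By \eqref{eqn:par} and \eqref{eqn:amp}, $L_*g^2a^4\le\eps^2sq^2/L_*\le\eps^2q$ and $|\vz|_2^2\le CL_*\theta^2\le C\eps q$. For the last term, $L_*a^2=\eps\tau$, and if $24\eps\le\delta/4$, then
\[
\E e^{24\eps\tau O}=\Big(1+\frac{e^{24\eps\tau}-1}{M}\Big)^g\le
\begin{cases}
\exp(p^{24\eps-\delta/4})\le e&\text{in Case I},\\
e^{24\eps q}&\text{in Case II},\\
e^{48\eps g/M}\le e^{48\eps q}&\text{in Case III}.
\end{cases}
\]
So \eqref{eqn:second} is at most $ep^{C\eps}/P$. By \eqref{eqn:P},
\[
\E_X\TV(\Prob_X,\bar\Prob)\le Kk\sqrt{ep^{C\eps}/P}\le Cp^{C\eps/2-3\delta/8}\to0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:gauss}
If $R\ge10(\alpha+1)/\alpha$, then $\TV(\bar\Prob,N(0,\Sigma_1))\to0$.
\end{lem}

\begin{proof}
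By \eqref{eqn:cancel} and $\sum_\nu\phi_\nu^2=1$, the measure $\bar\Prob$ is the law of
\[
\ve+\sqrt{kg}\,a\,\ve'+\theta\sum_{l=1}^k\sum_m\xi_{lm}\psi_m ,
\]
where $\ve,\ve'\sim N(0,I_n)$, the $\xi_{lm}$ are copies of $\xi$, and all of these are independent. Let $\zeta\sim N(0,1)$. For a fixed vector with $|\vv|_2\le1/2$, let $f$ and $f'$ be the densities of $\ve+\xi\vv$ and $\ve+\zeta\vv$. Then
\[
\Big(\int|f-f'|\Big)^2\le\int\frac{(f-f')^2}{\varphi}=\sum_{j>R}\frac{(\E\xi^j-\E\zeta^j)^2}{j!}|\vv|_2^{2j}\le C|\vv|_2^{2R+2},
\]
because $\xi$ is bounded and $(\E\zeta^j)^2\le j!$. By \eqref{eqn:par} and \eqref{eqn:amp},
\[
|\theta\psi_m|_2^2\le Ch\eta\le C\eta^{\alpha/(\alpha+1)},
\]
and $\eta\le n^{-2/5}$ by Assumption 4. We replace the at most $2n^2$ variables $\xi_{lm}$ by standard normal ones, one at a time. The total cost in total variation is at most $Cn^2n^{-\alpha(R+1)/(5\alpha+5)}=o(1)$.

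The double sum has now become $\sqrt k\,\theta\sum_m\zeta_m\psi_m$, with $\zeta_m$ iid $N(0,1)$. Couple it with the untruncated series $\sqrt k\,\theta\sum_{m\in\mathbb Z}\zeta_m\psi(i/h-m)$. The expected squared Euclidean distance between the two vectors is at most
\[
nk\theta^2\sup_x\sum_{m:\,|x-m|>L_*/(4h)}\psi(x-m)^2=o(1),
\]
since $k\theta^2\le1$, $L_*/h\ge\eta^{-\alpha/(\alpha+1)}$, and $\psi$ is a Schwartz function. As $\TV(N(\vu,I_n),N(\vv,I_n))\le|\vu-\vv|_2$, this second replacement also costs $o(1)$.

The resulting law is centered Gaussian. The function $x\mapsto\psi(i/h-x)\psi(j/h-x)$ has Fourier transform supported in $[-2,2]\subset(-2\pi,2\pi)$. By Poisson summation, its sum over the integers equals its integral, which is $\rho((i-j)/h)$. The covariance matrix is therefore \eqref{eqn:Sigma1}.
\end{proof}

\end{document}
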